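# Wardrop Equilibrium Can Survive Selective Forgetting: Global Stability of Route Choice under Symmetric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day-to-day models explain traffic equilibrium by prescribing a formula for what travelers remember. Averaging past costs leads to stochastic user equilibrium (SUE). Li, Wang and Nie (2023) showed that accumulating them, with perfect recall, leads to Wardrop equilibrium (WE). We show that in the classical routing game no formula is needed. Let link costs be Lipschitz, and either separable and nondecreasing or symmetric and strictly monotone. Travelers share a memory that may discard experiences in any order, after any delay, and according to their content. With separable costs it may treat each link differently. We require that no experience regain weight, that the total weight be nondecreasing and equal across links, and that the weight of the newest day eventually stay below a sharp threshold. Then, for a class of choice models that includes logit and probit, route choices converge to a single point. This point is a WE if the total weight diverges. It is an SUE if the total weight is bounded and every experience is eventually forgotten. We also prove a converse. For one class of travelers and costs with a positive definite Jacobian, convergence under all such memories with small daily weights, for all choice models in the class, holds if and only if the costs have a potential. Two-link examples show that the weights cannot in general be allowed to increase, to decrease in total, or to differ across travelers.

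*Keywords:* Wardrop equilibrium, stochastic user equilibrium, selective memory, global stability, day-to-day dynamics

## 1 Introduction

An equilibrium is a credible forecast of traffic only if ordinary travelers can find it. Beckmann, McGuire and Winsten (1956) therefore asked for the "minimum of conditions" under which a process of route adjustment converges. Day-to-day (DTD) models address this question by letting travelers turn past costs into route valuations, and valuations into choices. When the valuations are averages, the rest point is a stochastic user equilibrium, or SUE (Daganzo and Sheffi, 1977; Horowitz, 1984). Li, Wang and Nie (2023), hereafter LWN, replaced the average by a sum. Their cumulative logit (CumLog) model converges to an exact Wardrop equilibrium (WE), although its travelers never stop making imperfect choices.

### 1.1 Critiques of existing learning models

These theories relax the demands on travelers' choices but place heavy demands on their memories.

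**Perfect recall.** In CumLog an experience keeps its weight forever. Human memory decays (Wixted and Ebbesen, 1991), and under any fixed geometric discount the rest point is again an SUE. One may thus suspect that LWN traded one kind of perfection for another.

**Impartial recall.** The standard models assign weights by the calendar, whereas people also remember by content. Commuters asked to recall a missed train, for instance, tend to recall an unusually bad occasion (Morewedge, Gilbert and Wilson, 2005). What they remember is then a biased sample, and the bias feeds back into traffic.

**Fine tuning.** LWN asked whether an averaging model can be steered to WE by raising its sensitivity while lowering its learning rate. They found one schedule that works, and observed that very small changes to it slowed convergence drastically.

A modeler will never know the true law of recall. What is needed is a stability theorem that does not depend on it.

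### 1.2 Our contribution

We prove such a theorem for networks whose costs are Lipschitz and either separable and nondecreasing, or symmetric and strictly monotone. The memory is shared by all travelers and obeys two qualitative rules. First, no experience regains weight. Second, the total weight is the same on all links and never decreases. The weight of the newest day must also eventually stay below an explicit threshold, whose constant cannot be improved. Within these limits, an adversary who sees the whole history may decide what is forgotten.

**Convergence (Theorem 5.2).** Under these conditions the daily route choices converge to a single point. The limit is a WE whenever the total weight diverges, however slowly, and even if every individual day is eventually forgotten. It is an SUE when the total weight is bounded and every day is eventually forgotten. If costs are strictly monotone, the WE that is reached does not depend on the memory. For these networks, one theorem thus covers CumLog, moving averages, exponential smoothing, every nonincreasing forgetting curve, and selective recall.

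**Converse (Theorem 6.1).** Consider one class of travelers and costs with a positive definite Jacobian. We show that the robustness just described, required of every choice model, holds if and only if the costs have a potential. The integrability condition of Beckmann et al., usually regarded as a computational convenience, therefore has an exact behavioral meaning in this setting.

The main difficulty is that the usual route from a Lyapunov function to convergence is closed. The process has no finite-dimensional state and no time invariance, and an old experience can disturb traffic at any later date. We overcome this by treating memory as a measure on the space of costs and studying the limit states whose atom at the current cost is nearly as small as possible.

**Organization.** Section 2 reviews earlier work, and Section 3 sets up the routing game. Section 4 introduces the model. Section 5 states the stability theorem and outlines its proof. Section 6 examines the necessity of its conditions, and Section 7 concludes. Complete proofs are in the appendices.

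**Notation.** Superscripts $t$ and $i$ index days. For link vectors, $a\cdot b$ and $|a|$ are the Euclidean product and norm. Route vectors carry the demand-weighted product defined in Section 3. The unit mass at $\zeta$ is $\delta_\zeta$.

## 2 Related Studies

### 2.1 Memory in day-to-day models

Horowitz (1984) introduced valuation by a general weighted average of past costs and studied its stability on a two-link network. Work on general networks has concentrated on particular filters, chiefly exponential smoothing and moving averages (Cantarella and Cascetta, 1995; Watling, 1999; Cantarella and Watling, 2016; Ye, 2022). Bielawski et al. (2022) analyzed geometric discounting in two-resource games, including its chaotic regime. Alqithami (2026) studied a different kind of forgetting, in which routes drop out of the choice set.

The closest work is that of LWN, who proved convergence to WE under perfect recall and logit choice. Their cost assumptions allow some asymmetry, which ours do not. Section 6 shows why this difference cannot be avoided. Li et al. (2024) identified the limit of CumLog as an entropy maximizer. Our selection result extends theirs to fading memories and other choice models.

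### 2.2 Learning and optimization

CumLog is an instance of dual averaging (Nesterov, 2009; Mertikopoulos and Zhou, 2019). Hadikhanloo et al. (2021) proved convergence in strictly monotone population games when the cumulative cost is multiplied by a suitably vanishing factor. In our terms, all past days then fade at the same rate. Blum, Even-Dar and Ligett (2006) showed that no-regret travelers are near WE on most days.

Our first lemma interprets the valuation as an affine lower bound on the potential. We borrow this device from dual averaging and from incremental methods that replace stored gradients (Shalev-Shwartz and Zhang, 2013; Mairal, 2015). Those methods choose what to replace by a prescribed sampling rule. Nonincreasing kernels also have a classical theory for scalar, time-invariant Volterra equations (Londen, 1973).

### 2.3 Summary

To our knowledge, existing global results for general networks all prescribe the manner in which the past fades. We know of none that permits arbitrary content-dependent forgetting, or that characterizes the costs for which such forgetting is harmless.

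## 3 Problem Setting

A network has a finite set of links and a finite set $\mathbb W$ of traveler classes. Class $w$ has demand $d_w>0$ and a finite route set $\mathbb K_w$. Several classes may share an origin–destination pair, in which case their routes are indexed separately. A strategy $p=(p_w)$ assigns each class a probability vector on its routes, and $\mathbb P$ is the set of strategies. For route vectors we write

$$\langle a,b\rangle=\sum_{w}d_w\sum_{k\in\mathbb K_w}a_kb_k,\qquad \|a\|^2=\langle a,a\rangle .$$

Let $\Lambda$ be the link–route incidence matrix. The link flow $x(p)$ is the linear map determined by $z\cdot x(p)=\langle\Lambda^{\mathsf T}z,p\rangle$ for all link vectors $z$. Link costs $u(x)$ are defined on $\mathbb X=x(\mathbb P)$, and route costs are $c(p)=\Lambda^{\mathsf T}u(x(p))$.

### 3.1 Wardrop equilibrium

**Definition 3.1.** A strategy $p^*$ is a *WE* if $\langle c(p^*),p-p^*\rangle\ge0$ for all $p\in\mathbb P$. Equivalently, each class uses only its cheapest routes. The set of WE is denoted by $\mathbb P^*$.

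### 3.2 Choice models

**Definition 3.2.** A *choice model with modulus* $\sigma>0$ maps a route valuation $s$ to

$$q(s)=\operatorname*{arg\,min}_{p\in\mathbb P}\ \{\langle s,p\rangle+h(p)\},$$

where $h(p)=\sum_wd_wh_w(p_w)$ is continuous and $\sigma$-strongly convex on $\mathbb P$. A strategy satisfying $p=q(\pi+R\,c(p))$ is an *SUE* with scale $R$ and route constants $\pi$.

The logit model with parameters $r_w$ has $h_w=r_w^{-1}\sum_kp_k\log p_k$. Its modulus is $2/\max_wr_w$, because $\sum_kv_k^2/p_k\ge(\sum_k|v_k|)^2\ge2\sum_kv_k^2$ whenever $\sum_kv_k=0$.

The definition also covers every additive random utility model whose errors $\epsilon_k$ are integrable and whose differences $\epsilon_k-\epsilon_l$, $k\neq l$, have bounded densities. Probit and nested logit are examples. Indeed, $\mathbb E\max_k(y_k+\epsilon_k)$ then has a Lipschitz gradient and differs from $\max_ky_k$ by a bounded amount. Its conjugate $h_w$ is therefore strongly convex with the simplex as its domain, and is continuous there (Rockafellar, 1970, Theorem 10.2). This representation goes back to Hofbauer and Sandholm (2002).

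## 4 Fading-Memory Model

Partition the links into *groups* $g\in\mathbb G$ such that the cost vector $u_g$ of a group depends only on its own flow vector $x_g$. With separable costs, each link may form a group. The partition with a single group is always allowed. We write $u_g(p)=u_g(x_g(p))$, $u_g^t=u_g(p^t)$ and $c^t=c(p^t)$.

On day $t=0,1,\dots$, travelers attach a weight $\eta_g(t,i)\ge0$ to the cost observed on group $g$ on day $i<t$. The link valuation $z^t$, the route valuation $s^t$ and the strategy $p^t$ are

$$z_g^t=\sum_{i=0}^{t-1}\eta_g(t,i)\,u_g^i,\qquad s^t=\pi^t+\Lambda^{\mathsf T}z^t,\qquad p^t=q(s^t).\tag{4.1}$$

The *prior* $(\pi^t)$ is any sequence with $\sum_t\|\pi^{t+1}-\pi^t\|<\infty$. Its limit is denoted by $\pi^\infty$. It represents initial opinions, which may themselves fade, and transient disturbances.

**Definition 4.1.** The weights form a *fading memory* if:

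- **(M1)** $\eta_g(t+1,i)\le\eta_g(t,i)$ for all $g$ and all $i<t$;
- **(M2)** the total weight $R^t=\sum_{i<t}\eta_g(t,i)$ is the same for all $g$ and is nondecreasing in $t$.

We call $\bar\eta^t=\max_g\eta_g(t+1,t)$ the *daily weight*. We also write

$$\varphi_g(t,i)=\eta_g(t,i)-\eta_g(t+1,i)\ge0,\qquad \rho^t=R^{t+1}-R^t\ge0$$

for the weight forgotten and the net weight gained on day $t$.

### 4.1 Difference between discounting and selective forgetting

If all past days fade by a common factor, then $z^{t+1}$ is computed from $z^t$ and the latest cost. The valuation is a state variable, as it is in CumLog and in exponential smoothing. Under Definition 4.1 it is not. Two histories with the same valuation may hold very different experiences, and hence have very different futures.

### 4.2 Behavioral interpretation

Rule (M1) says that what has been forgotten stays forgotten. Rule (M2) says that travelers never forget more than they learn, and that they weigh delay on all links on the same scale.

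Nothing is assumed about how the weights arise. Our results concern every sequence satisfying (4.1), so the weights may be random or depend on the history. Classes may differ in their choice models and priors. They do share the weights and, as in CumLog, they observe all costs.

### 4.3 Illustrative example

Take LWN's network of three parallel links, with $u_1=x_1$, $u_2=x_2+1$, $u_3=x_3+2.25$ and demand $3$. Use logit choice with $r=1/4$ and a zero prior, and let each new day enter memory with weight $1$.

Suppose travelers are pessimists. Every second day, and separately for each link, they erase the best of their earlier remembered experiences. Theorem 5.2 shows that $p^t$ nevertheless tends to the WE $(2/3,1/3,0)$. If travelers instead keep only the last $N$ days, the same theorem gives convergence to the logit SUE with parameter $N/4$.

Finally, suppose they remember everything until a distant day $T$ and then erase day $0$. Since $c^0=(1,2,3.25)$ and $c^T\approx(2,2,2.25)$, the log-odds of the first two routes jump by about $1/4$, however large $T$ is. Hence no rate of convergence in terms of $t$ or $R^t$ can hold for all fading memories.

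## 5 Global Stability

**Assumption 5.1.** For each group $g$, the following hold on $x_g(\mathbb P)$.

1. $u_g$ is Lipschitz continuous.
2. $u_g$ has a convex potential $\Phi_g$, that is, $\Phi_g(\xi')-\Phi_g(\xi)=\int_0^1u_g(\xi+\tau(\xi'-\xi))\cdot(\xi'-\xi)\,d\tau$.
3. Either $g$ is a single link, or $u_g$ is strictly monotone.

The assumption holds for all separable, nondecreasing, Lipschitz costs, including constant ones. It also holds for all strictly monotone $C^1$ costs with a symmetric Jacobian. It does not require the WE to be unique. Let $L$ be a Lipschitz constant of $c$ on $\mathbb P$.

**Main result.**

**Theorem 5.2.** *Let Assumption 5.1 hold. Consider (4.1) with any choice model of modulus $\sigma$, any prior, and any fading memory such that*

$$L\cdot\limsup_{t\to\infty}\bar\eta^t<\sigma.\tag{5.1}$$

*Then $p^t$ converges to a point $\bar p$, and the following hold.*

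*(i) If $R^t\to\infty$, then $\bar p$ is a WE. If in addition every $u_g$ is strictly monotone, $\bar p$ is the unique minimizer of $h(p)+\langle\pi^\infty,p\rangle$ on $\mathbb P^*$.*

*(ii) If $R^t\to R<\infty$ and $\eta_g(t,i)\to0$ for all $g$ and $i$, then $\bar p$ is an SUE, namely $\bar p=q(\pi^\infty+R\,c(\bar p))$.*

*(iii) Suppose $q(s)$ gives every route positive probability for every $s$, and no WE uses all routes. Then $\bar p$ is a WE if and only if $R^t\to\infty$.*

### 5.1 Interpretation of the result

#### 5.1.1 Special cases

**Corollary 5.3.** *Let Assumption 5.1 hold.*

*(a) (Forgetting curves.) Let $s^t=\pi+\sum_{j=1}^tf_j\,c^{t-j}$, where $f_1\ge f_2\ge\dots\ge0$ and $f_1L<\sigma$. Then $p^t$ converges to a WE if $\sum_jf_j=\infty$, and to an SUE with scale $\sum_jf_j$ otherwise.*

*(b) (Weighted averages.) For $t\ge1$, let $s^t=\sum_{i<t}\eta(t,i)c^i$ with nonnegative weights that sum to one and, for each $i$, decrease to zero in $t$. Under (5.1), $p^t$ converges to an SUE with scale $1$.*

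*(c) (Successive averages.) Let $a^t=(1-\alpha^t)a^{t-1}+\alpha^tc^{t-1}$ with $\alpha^t\in[0,1]$ and $a^0$ arbitrary. Let $p^t$ be the logit response to $a^t$ with parameter $r^t>0$. Then $p^t$ converges to a WE whenever*

$$(1-\alpha^t)\,r^t\le r^{t-1}\le r^t,\qquad L\cdot\limsup_t\alpha^tr^t<2,\qquad r^t\to\infty .$$

*Proof.* Parts (a) and (b) are instances of Theorem 5.2. For (c), apply the theorem to $s^t=r^ta^t$ and the logit model with parameter $1$, so that $\sigma=2$. Put $\beta^t=r^t\prod_{j=1}^t(1-\alpha^j)$. Then

$$\pi^t=\beta^ta^0,\qquad \eta(t,i)=r^t\alpha^{i+1}\prod_{j=i+2}^t(1-\alpha^j),\qquad R^t=r^t-\beta^t.$$

By hypothesis, $\beta^t$ and $\eta(t,i)$ are nonincreasing in $t$. Hence the prior has finite variation and $R^t$ increases to infinity. ∎

#### 5.1.2 Significance

For the networks covered, the dividing line between SUE and WE is the growth of total weight. Perfect recall is only one way to obtain that growth. A power-law curve $f_j=f_1j^{-\kappa}$ with $f_1L<\sigma$, for example, leads to WE when $0\le\kappa\le1$ and to SUE when $\kappa>1$. Part (c) answers LWN's question for these networks: inequalities between the two schedules suffice, and no exact coupling is needed.

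The theorem also protects the forecast of route flows. Suppose every $u_g$ is strictly monotone, the prior is zero, and all classes use the same logit parameter. Then every fading memory with (5.1) and $R^t\to\infty$ selects the maximum-entropy WE. Biased recall changes the path of traffic but leaves no trace in its limit.

### 5.2 Outline of the proof

Regard each $\Phi_g$ as a function of $p$, and normalize $\Phi=\sum_g\Phi_g$ so that $\min_{\mathbb P}\Phi=0$. Then $\mathbb P^*=\{\Phi=0\}$. Fix $p^*\in\mathbb P^*$, write $u_g^*=u_g(p^*)$ and $c^*=c(p^*)$, and define

$$D_g(p,p')=\Phi_g(p)-\Phi_g(p')-u_g(p')\cdot x_g(p-p')\ge0 .$$

Lemmas 5.4–5.6 assume the hypotheses of Theorem 5.2.

**Step 1.** We first show that the process has a finite budget. It pays whenever it moves, gains weight away from equilibrium, or forgets an experience unlike the present one.

**Lemma 5.4.** *The following quantities are finite:*

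$$\text{(a) }\sum_t\|p^{t+1}-p^t\|^2,\qquad\text{(b) }\sum_t\rho^t\,\Phi(p^{t+1}),$$

$$\text{(c) }\sum_t\sum_g\sum_{i<t}\varphi_g(t,i)\,D_g(p^{t+1},p^i),\qquad\text{(d) }\sup_t\sum_g\sum_{i<t}\eta_g(t,i)\,D_g(p^*,p^i).$$

These bounds do not by themselves give convergence, even to the set $\mathbb P^*$. Traffic might drift away infinitely often in tiny steps, during periods with $\rho^t=0$, while forgetting only experiences close to the present one. The next two steps exclude such drift.

**Step 2.** Let $\mathbb O\subseteq\mathbb P$ be relatively open. An *excursion in* $\mathbb O$ consists of distinct points $\hat p,\hat p'\in\mathbb O$ and days $t_n<t_n'$ with $t_n\to\infty$ such that:

- $p^{t_n}\to\hat p$ and $p^{t_n'}\to\hat p'$;
- one compact subset of $\mathbb O$ contains $p^t$ for all $n$ and all $t_n\le t\le t_n'$.

We write $v=\hat p'-\hat p$, and $\Delta_na=a^{t_n'}-a^{t_n}$ for any sequence $(a^t)$. To produce an excursion, the valuation must move in its favor.

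**Lemma 5.5.** *Every excursion satisfies $\limsup_n\langle\Delta_ns,v\rangle\le-\frac\sigma2\|v\|^2$.*

**Step 3.** The key lemma finds an excursion for which memory cannot supply this movement.

**Lemma 5.6.** *Suppose $(p^t)$ does not converge, and let $\mathbb O$ be a relatively open set containing one of its cluster points. Let $\mathbb G'\subseteq\mathbb G$, possibly empty, be such that $u_g(p)\ne u_g^*$ for all $p\in\mathbb O$ and $g\in\mathbb G'$. Then for every $\varepsilon>0$ there is an excursion in $\mathbb O$ with*

$$\liminf_n\ \Delta_nz_g\cdot x_g(v)\ge-\varepsilon\|v\|^2\qquad\text{for all }g\in\mathbb G'.$$

The idea is as follows. By Lemma 5.4, a late and short excursion can only rearrange the bounded amount of memory lying near the current cost. Start the excursion where the weight sitting exactly at the current cost is nearly minimal. At its end, almost as much weight must sit at the new cost, so nearly all the local memory has moved along with the traffic. But memory that follows the current cost resists the movement, because costs are monotone.

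**Step 4.** Groups already at their equilibrium cost may hold unbounded weight, and Lemma 5.6 does not apply to them. We choose $\mathbb O$ so that they contribute nothing in the limit. Lemmas 5.5 and 5.6 then contradict each other unless $p^t$ converges. Appendix A gives the details.

**Remark 5.7 (Weakly monotone interactions).** Suppose there is one group and $u$ is $C^1$ with a symmetric positive semidefinite Jacobian, but Assumption 5.1(3) fails. Under the other hypotheses, $R^t\to\infty$ still implies $\operatorname{dist}(p^t,\mathbb P^*)\to0$. This is proved at the end of Appendix A. We do not claim convergence to a single point in this case.

**Remark 5.8 (Forgetting slows convergence).** Take logit choice, a zero prior, and weights common to all links that decrease to zero in $t$. Suppose $p^t\to\bar p$, with $\bar p_k\ne\bar p_l$ for two routes of one class. Then

$$\sum_i\eta(i+1,i)\,|c_k^i-c_l^i|=\infty.$$

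Otherwise dominated convergence would give $s_k^t-s_l^t\to0$, and so $\bar p_k=\bar p_l$. Thus, if daily weights grow at most polynomially, the cost difference cannot vanish geometrically. This applies to Models B and D in Section 6.2 of LWN, both of which eventually forget every day. It explains in part the slowdown reported there.

## 6 Necessity of the Conditions

### 6.1 Symmetry of costs

Consider a single class, with all links in one group. Let $\mathbb V$ be the span of the differences of feasible link flows, and let $\Pi$ be the orthogonal projection onto $\mathbb V$. Let $J(x)$ be the restriction of $\Pi\nabla u(x)$ to $\mathbb V$.

**Theorem 6.1.** *In this setting, let $u$ be $C^1$, with $\zeta\cdot J(x)\zeta>0$ for all $x\in\mathbb X$ and all nonzero $\zeta\in\mathbb V$. The following are equivalent.*

*(a) $J(x)$ is symmetric for all $x\in\mathbb X$, that is, $u$ has a potential on $\mathbb X$.*

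*(b) For every choice model there is $\eta>0$ such that $p^t$ converges for every prior and every fading memory with daily weights at most $\eta$.*

*If (a) fails, then (b) already fails for memories that give equal weight to the last $N$ days and none to earlier days. If $J$ is asymmetric at the flow of a WE that uses all routes, then (b) also fails for time-invariant forgetting curves with $R^t\to\infty$.*

The failure can occur under logit choice with arbitrarily weak asymmetry.

**Example 6.2.** Take three parallel links with unit demand and $u_a=x_a+\epsilon x_{a+1}$, where indices are modulo $3$ and $0<\epsilon<1$. For small $\epsilon$ the assumptions of LWN hold, so CumLog converges when its daily weight is small. Yet for every such $\epsilon$, every logit parameter and every $\eta>0$, there are $N$ and $\gamma\in(0,\eta)$ with the following property. If the last $N$ days have weight $\eta$ and all earlier days have weight $\gamma$, then $p^t$ fails to converge for some eventually constant prior.

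### 6.2 Conditions on memory

**Proposition 6.3.** *Each of the following occurs on two parallel links with increasing affine costs and logit choice.*

*(a) For any constant daily weight $\eta>\sigma/L$, a fading memory can produce persistent oscillation. Hence the constant in (5.1) cannot be improved.*

*(b) Without (M1), $p^t$ can converge to a point that is not a WE, although $R^t\to\infty$.*

*(c) If $R^t$ may decrease, $p^t$ can fail to converge, although (M1) holds and $R^t\to\infty$.*

*(d) If two classes have different fading memories, link flows can fail to converge, although both total weights diverge.*

*In (b)–(d) the daily weights can be arbitrarily small.*

Thus, in a separable network, forgetting may differ from link to link, but it cannot differ arbitrarily from traveler to traveler. The results of this section are proved in Appendix B.

## 7 Conclusions

In the networks of Assumption 5.1, the behavioral case for WE does not rest on a particular theory of memory. It is enough that travelers share a fading memory, react moderately to each new day, and accumulate weight without bound. With bounded total weight and eventual forgetting, the same process leads to SUE. In the single-class setting of Theorem 6.1, this robustness characterizes the costs that have a potential.

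Two restrictions deserve further study. We assume that all costs are observed exactly, and selective recall of noisy observations may behave differently. We also assume shared weights. Proposition 6.3(d) shows that this assumption cannot simply be removed, but its construction requires coordination between the classes. We leave open which natural forms of heterogeneous memory preserve convergence.

## Appendix A. Proof of Theorem 5.2

We begin with three facts about $D_g$. By Assumption 5.1(2),

$$D_g(p,p')=\int_0^1\big[u_g(p'+\tau(p-p'))-u_g(p')\big]\cdot x_g(p-p')\,d\tau,$$

and the integrand is continuous and nonnegative. Summing over $g$ gives

$$\sum_gD_g(p,p')\le\tfrac L2\|p-p'\|^2.\tag{A.1}$$

By the definition of $D_g$,

$$\Phi(p)=\langle c^*,p-p^*\rangle+\sum_gD_g(p,p^*),\quad\text{and every term on the right is nonnegative.}\tag{A.2}$$

If $D_g(p,p')=0$, the integrand vanishes at $\tau=1$, and Assumption 5.1(3) gives $u_g(p)=u_g(p')$. By compactness, for every $\delta>0$,

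$$D_g\text{ is bounded away from zero on }\{(p,p'):|u_g(p)-u_g(p')|\ge\delta\}.\tag{A.3}$$

### A.1 Proof of Lemma 5.4

Define

$$M^t(p)=h(p)+\langle\pi^t,p\rangle+R^t\Phi(p)-\sum_g\sum_{i<t}\eta_g(t,i)\,D_g(p,p^i).$$

The function $\Phi_g(p)-D_g(p,p^i)$ equals $u_g^i\cdot x_g(p)$ plus a constant. By (M2), $M^t(p)$ therefore equals $h(p)+\langle s^t,p\rangle$ plus a constant. So $M^t$ is $\sigma$-strongly convex and is minimized at $p^t$. Writing $V^t=M^t(p^t)$, we have

$$M^t(p^{t+1})\ge V^t+\tfrac\sigma2\|p^{t+1}-p^t\|^2.$$

Moreover,

$$M^{t+1}(p)-M^t(p)=\langle\pi^{t+1}-\pi^t,p\rangle+\rho^t\Phi(p)-\sum_g\eta_g(t+1,t)D_g(p,p^t)+\sum_g\sum_{i<t}\varphi_g(t,i)D_g(p,p^i).$$

Evaluate this identity at $p^{t+1}$ and use (A.1):

$$V^{t+1}-V^t\ge\langle\pi^{t+1}-\pi^t,p^{t+1}\rangle+\frac{\sigma-L\bar\eta^t}{2}\|p^{t+1}-p^t\|^2+\rho^t\Phi(p^{t+1})+\sum_g\sum_{i<t}\varphi_g(t,i)D_g(p^{t+1},p^i).\tag{A.4}$$

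On the other hand,

$$V^t\le M^t(p^*)=h(p^*)+\langle\pi^t,p^*\rangle-\sum_g\sum_{i<t}\eta_g(t,i)D_g(p^*,p^i),\tag{A.5}$$

so $V^t$ is bounded above. The first term on the right of (A.4) is absolutely summable. By (5.1), the coefficient of the second is bounded below by a positive constant for all large $t$. The remaining terms are nonnegative. Summing (A.4) proves (a)–(c) and shows that $V^t$ is bounded below. Then (A.5) proves (d). ∎

### A.2 Proof of Lemma 5.5

Let $p^\circ=(\hat p+\hat p')/2$. For large $n$ we have $p^{t_n}\ge\hat p/2$ in every coordinate, so $p^{t_n}+v/2\in\mathbb P$. The optimality of $p^{t_n}=q(s^{t_n})$ gives

$$\tfrac12\langle s^{t_n},v\rangle\ge h(p^{t_n})-h(p^{t_n}+v/2)\ \longrightarrow\ h(\hat p)-h(p^\circ).\tag{A.6}$$

In the same way, $\liminf_n\big(-\tfrac12\langle s^{t_n'},v\rangle\big)\ge h(\hat p')-h(p^\circ)$. Add the two inequalities and use $h(\hat p)+h(\hat p')-2h(p^\circ)\ge\frac\sigma4\|v\|^2$. ∎

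### A.3 Proof of Lemma 5.6

Choose $K>0$ such that $|u_g(p)-u_g(p')|$ and $|x_g(p-p')|$ are at most $K\|p-p'\|$ for all $g$, $p$ and $p'$. Let $G=|\mathbb G|$ and $\theta=\varepsilon/\big(3K^2(G+2)\big)$.

**Limit states.** For $g\in\mathbb G'$, represent the memory by the measure

$$\mu_g^t=\sum_{i<t}\eta_g(t,i)\,\delta_{u_g^i}.$$

It is supported on the compact set $u_g(\mathbb P)$, has mass $R^t$, and satisfies $z_g^t=\int\zeta\,d\mu_g^t(\zeta)$. Let $U_g=\mathbb R^{|g|}\setminus\{u_g^*\}$. By Lemma 5.4(d) and (A.3), the mass that $\mu_g^t$ gives to any compact subset of $U_g$ is bounded uniformly in $t$. Hence every subsequence has a further subsequence that converges vaguely on $U_g$ to a Radon measure. Here vague convergence means convergence of the integrals of all continuous functions with compact support in $U_g$.

Call $(p,(\nu_g)_{g\in\mathbb G'})$ a *limit state* if $p\in\mathbb O$ and, along some sequence of days tending to infinity, $p^t\to p$ and $\mu_g^t\to\nu_g$ vaguely on $U_g$ for all $g\in\mathbb G'$. Limit states exist, because $\mathbb O$ contains a cluster point. Define the *load* of a limit state as

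$$\sum_{g\in\mathbb G'}\nu_g(\{u_g(p)\}).$$

The load is finite, since $u_g(p)\in U_g$. Let $m\ge0$ be the infimum of the loads.

**Construction of the excursion.** Choose a limit state $(\hat p,(\nu_g))$ with load less than $m+\theta$, attained along days $t_n$. Put $\hat u_g=u_g(\hat p)$ and $m_g=\nu_g(\{\hat u_g\})$. Let $B_g(b)$ be the closed ball of radius $b$ about $\hat u_g$. Choose $\delta>0$ so small that:

- every $p\in\mathbb P$ with $\|p-\hat p\|\le2\delta$ lies in $\mathbb O$;
- $\limsup_t\|p^t-\hat p\|>\delta$;
- $B_g(3K\delta)\subset U_g$ and $\nu_g(B_g(3K\delta))<m_g+\theta$ for all $g\in\mathbb G'$.

Let $t_n'$ be the first day after $t_n$ with $\|p^t-\hat p\|\ge\delta$. By Lemma 5.4(a), the daily steps tend to zero. After passing to a subsequence, we may therefore assume that

$$\|p^t-\hat p\|\le\tfrac32\delta\qquad(t_n\le t\le t_n'),\tag{A.7}$$

and that the days $t_n'$ yield a limit state $(\hat p',(\nu_g'))$ with $\|\hat p'-\hat p\|=\delta$. This is an excursion in $\mathbb O$. Put $\hat u_g'=u_g(\hat p')$ and $m_g'=\nu_g'(\{\hat u_g'\})$.

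**Only nearby memory changes.** Fix $g\in\mathbb G'$ and consider the signed measure $\Delta_n\mu_g$. By (A.7), $u_g^t\in B_g(\frac32K\delta)$ for $t_n\le t\le t_n'$. This has two consequences.

First, on these days $u_g^t$ stays at distance at least $\frac32K\delta$ from $u_g^*$. By (A.2) and (A.3), $\Phi(p^t)$ is bounded away from zero. Lemma 5.4(b) then shows that the total mass of $\Delta_n\mu_g$, which is $\Delta_nR$, tends to zero.

Second, no weight is added outside $B_g(2K\delta)$ during the excursion. Any weight $\varphi_g(t,i)$ removed there has $|u_g^{t+1}-u_g^i|\ge K\delta/2$. By (A.3) and Lemma 5.4(c), the total variation of $\Delta_n\mu_g$ outside $B_g(2K\delta)$ tends to zero.

Let $\chi$ be a continuous function with values in $[0,1]$, equal to $1$ on $B_g(2K\delta)$ and to $0$ outside $B_g(3K\delta)$. Put $\lambda_g=\chi\nu_g$ and $\lambda_g'=\chi\nu_g'$. For a continuous function $f$, write $f=\chi f+(1-\chi)f$. Vague convergence applies to the first part, and the total variation bound applies to the second. Thus

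$$\int f\,d(\Delta_n\mu_g)\ \longrightarrow\ \int f\,d\lambda_g'-\int f\,d\lambda_g.\tag{A.8}$$

Taking $f=1$ shows that $\lambda_g$ and $\lambda_g'$ have the same mass. By the choice of $\delta$, this mass is less than $m_g+\theta$.

**Nearby memory follows the traffic.** Since $\chi(\hat u_g')=1$, we have $m_g'<m_g+\theta$ for every $g\in\mathbb G'$. By the definition of $m$,

$$\sum_{g\in\mathbb G'}m_g'\ \ge\ m\ >\ \sum_{g\in\mathbb G'}m_g-\theta .$$

Together these inequalities give $m_g'>m_g-G\theta$ for every $g\in\mathbb G'$. Consequently, $\lambda_g-m_g\delta_{\hat u_g}$ and $\lambda_g'-m_g'\delta_{\hat u_g'}$ are nonnegative measures on $B_g(3K\delta)$, with masses less than $\theta$ and $(G+1)\theta$, respectively.

Apply (A.8) with $f(\zeta)=\zeta-\hat u_g$, and recall that $\Delta_nR\to0$. We obtain

$$\Delta_nz_g\ \longrightarrow\ m_g'\,(\hat u_g'-\hat u_g)+e_g,\qquad|e_g|\le3K\delta\,(G+2)\,\theta .$$

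Monotonicity gives $(\hat u_g'-\hat u_g)\cdot x_g(v)\ge0$, and $|x_g(v)|\le K\delta$. Therefore

$$\lim_n\Delta_nz_g\cdot x_g(v)\ge-3K^2(G+2)\,\theta\,\delta^2=-\varepsilon\|v\|^2 .\qquad∎$$

### A.4 Convergence

Suppose $(p^t)$ does not converge, and let $\Omega$ be its set of cluster points. For a single-link group $a$, let $I_a$ be the closed interval of feasible flows at which the cost equals $u_a^*$. At a point $p$, call a group $g$:

- *active* if $u_g(p)\ne u_g^*$;
- *flat* if it is a single link $a$ and $x_a(p)$ lies strictly between the endpoints of $I_a$;
- *pinned* otherwise.

Being active and being flat are open conditions on $p$. A group has at most two flow values at which it is pinned. These are the endpoints of $I_a$ for a single link, and $x_g(p^*)$ for a strictly monotone group.

**Choice of the neighborhood.** Let $\mathbb O_0=\mathbb P\setminus\mathbb P^*$ if $\Omega\not\subseteq\mathbb P^*$, and $\mathbb O_0=\mathbb P$ otherwise. Choose $\tilde p\in\Omega\cap\mathbb O_0$ with the fewest pinned groups, and from now on classify the groups at $\tilde p$.

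Take a relatively open neighborhood $\mathbb O\subseteq\mathbb O_0$ of $\tilde p$ on which active groups remain active and flat groups remain flat. Shrink it so that no pinned group attains its other pinned value on $\mathbb O$. By the minimality of $\tilde p$, all points of $\Omega\cap\mathbb O$ have the same pinned groups, and hence the same flows on them.

Apply Lemma 5.6 to $\mathbb O$ and the active groups, with $\varepsilon=\sigma/(4|\mathbb G|)$. For the resulting excursion,

$$\langle\Delta_ns,v\rangle=\langle\Delta_n\pi,v\rangle+\sum_g\Delta_nz_g\cdot x_g(v).$$

The first term tends to zero. Each pinned group has $x_g(v)=0$. The total contribution of the active groups has lower limit at least $-\frac\sigma4\|v\|^2$. It remains to treat the flat groups.

**Flat groups.** Let $a$ be flat and $t_n\le t<t_n'$. Then $u_a^t=u_a^*$, so

$$z_a^{t+1}-z_a^t=\rho^tu_a^*-\sum_{i<t}\varphi_a(t,i)\,(u_a^i-u_a^*).$$

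The excursion stays in a compact subset of $\mathbb O$. Hence there is $\delta'>0$ such that $x_a(p^{t+1})$ lies in $I_a$ at distance at least $\delta'$ from both endpoints. Since $u_a$ is nondecreasing,

$$D_a(p^{t+1},p^i)=\int_{x_a(p^{t+1})}^{x_a(p^i)}\big(u_a^i-u_a(\xi)\big)\,d\xi\ \ge\ \delta'\,|u_a^i-u_a^*| .$$

Lemma 5.4(c) now gives $\Delta_nz_a=(\Delta_nR)\,u_a^*+o(1)$. The flat groups therefore contribute

$$(\Delta_nR)\sum_{a\text{ flat}}u_a^*\,x_a(v)+o(1).$$

We claim that this tends to zero.

- If $\Omega\not\subseteq\mathbb P^*$, the excursion stays in a compact subset of $\mathbb P\setminus\mathbb P^*$, on which $\Phi$ is bounded away from zero. Lemma 5.4(b) gives $\Delta_nR\to0$.
- If $\Omega\subseteq\mathbb P^*$, then (A.2) and (A.3) show that no group is active. The sum over flat groups then equals $\langle c^*,v\rangle$. This is zero by (A.2), because $\Phi(\hat p)=\Phi(\hat p')=0$.

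We conclude that $\liminf_n\langle\Delta_ns,v\rangle\ge-\frac\sigma4\|v\|^2$. Since $v\ne0$, this contradicts Lemma 5.5. Hence $p^t$ converges to some $\bar p$.

### A.5 Identification of the limit

**(i)** If $\sum_t\rho^t=\infty$, Lemma 5.4(b) forces $\Phi(\bar p)=0$, so $\bar p\in\mathbb P^*$.

Suppose also that every $u_g$ is strictly monotone. By (A.2) and (A.3), all WE have the same link costs, and hence the same link flows. For $p\in\mathbb P^*$ and $v=p-\bar p$, we thus have $\langle s^t,v\rangle=\langle\pi^t,v\rangle$. The argument for (A.6), followed by convexity, gives

$$\tfrac12\langle\pi^\infty,v\rangle\ge h(\bar p)-h(\bar p+v/2)\ge\tfrac12\big(h(\bar p)-h(p)\big).$$

So $\bar p$ minimizes $h+\langle\pi^\infty,\cdot\rangle$ on the convex set $\mathbb P^*$. The minimizer is unique by strong convexity.

**(ii)** We have $z_g^t-R^tu_g(\bar p)=\sum_{i<t}\eta_g(t,i)\,(u_g^i-u_g(\bar p))$. The weights have bounded sum and tend to zero for each $i$, while $u_g^i\to u_g(\bar p)$. Hence the right side tends to zero, and $s^t\to\pi^\infty+R\,c(\bar p)$. The map $q$ is continuous by strong convexity, which gives the claim.

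**(iii)** If $R^t$ is bounded, so is $s^t$. Then $\bar p=q(s)$ for a cluster point $s$ of $(s^t)$. Thus $\bar p$ uses all routes and is not a WE. The converse is (i). ∎

**Proof of Remark 5.7.** The proofs of Lemmas 5.4–5.6 use Assumption 5.1(3) only through (A.3). Here $u(x)-u(x')=A(x-x')$, where the averaged Jacobian $A$ is symmetric and positive semidefinite. So $(u(x)-u(x'))\cdot(x-x')=0$ implies $u(x)=u(x')$, and (A.3) still holds.

If $p^t$ converges, its limit is a WE by Lemma 5.4(b). If it does not, Lemmas 5.5 and 5.6 show that the open set $\{p:u(p)\ne u^*\}$ contains no cluster point. Hence $c^t\to c^*$. Since each day's weight is bounded by (M1) and $R^t\to\infty$, it follows that $s^t/R^t\to c^*$. Divide the inequality $\langle s^t,p^t-p\rangle\le h(p)-h(p^t)$ by $R^t$. In the limit, every cluster point minimizes $\langle c^*,\cdot\rangle$ on $\mathbb P$. It also has cost $c^*$, so it is a WE. ∎

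## Appendix B. Proofs for Section 6

We use one published result and one elementary lemma.

**Lemma B.1** (Lee et al., 2019, Theorem 2). *Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$ with an everywhere invertible Jacobian. Suppose that at a fixed point the Jacobian has an eigenvalue of modulus greater than one. Then the set of initial points whose orbits converge to that fixed point has Lebesgue measure zero.*

**Lemma B.2.** *If $\lambda\in\mathbb C$ is not real, then for all large $N$ the polynomial $\zeta^N(\zeta-1+\lambda)-\lambda$ has a root with $|\zeta|>1$.*

*Proof.* Since $\lambda$ is not real, $\big||1-\lambda|-1\big|<|\lambda|$. Hence some $\zeta_0$ on the unit circle satisfies $0<|\zeta_0-1+\lambda|<|\lambda|$. Choose $N$-th roots of unity $\zeta_N\to\zeta_0$ and substitute $\zeta=\zeta_Ne^{\omega/N}$. The polynomial becomes $e^\omega(\zeta_Ne^{\omega/N}-1+\lambda)-\lambda$. This converges locally uniformly to $e^\omega(\zeta_0-1+\lambda)-\lambda$, which is nonconstant and has a zero with $\operatorname{Re}\omega>0$. Hurwitz's theorem completes the proof. ∎

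### B.1 Proof of Theorem 6.1 and Example 6.2

If (a) holds, $u$ is Lipschitz and strictly monotone and has a convex potential on $\mathbb X$. Theorem 5.2 then gives (b).

Suppose (a) fails. Rescale flows so that the demand is one. By continuity, $J$ is asymmetric at some $\bar x=\Lambda\bar p$ with $\bar p>0$. If it is asymmetric at a WE that uses all routes, take $\bar p$ to be that WE. Write $J(\bar x)=S+A$, where $S$ is symmetric positive definite and $A\ne0$ is skew-symmetric. Let $\mathbb T=\{v:\sum_kv_k=0\}$, so that $\mathbb V=\Lambda\mathbb T$.

**The choice model.** For $\tau>0$, put

$$h(p)=\tfrac12\,\Lambda(p-\bar p)\cdot S\Lambda(p-\bar p)+\tau\sum_kp_k\log p_k .$$

The entropy term keeps $q(s)$ strictly positive, so $q$ is $C^1$ by the implicit function theorem. Adding a vector orthogonal to $\mathbb T$ to $s$ does not change $q(s)$. Let $\bar s=-\nabla h(\bar p)$, and for $y\in\mathbb V$ define

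$$X(y)=\Lambda\,q(\bar s+\Lambda^{\mathsf T}y),\qquad Y(y)=\Pi\big[u(X(y))-u(\bar x)\big].$$

Then $X(0)=\bar x$. Put $H(y)=-\nabla X(y)$. For $\zeta\in\mathbb V$ we have $H(y)\zeta=\Lambda v$, where $v$ minimizes $\frac12v^{\mathsf T}(\nabla^2h)v-\zeta\cdot\Lambda v$ over $\mathbb T$ and the Hessian is evaluated at $q(\bar s+\Lambda^{\mathsf T}y)$. Hence $H(y)$ is symmetric positive definite on $\mathbb V$. It follows that:

- $X$ is an injective local diffeomorphism into $\bar x+\mathbb V$;
- $y\cdot(X(y)-\bar x)\le0$ for all $y$;
- $\nabla Y(y)=-J(X(y))H(y)$ is invertible for all $y$.

As $\tau\to0$, the minimization above gives $H(0)\to S^{-1}$. Thus $J(\bar x)H(0)\to I+AS^{-1}$. This limit has a nonreal eigenvalue, because $AS^{-1}$ is similar to the nonzero skew-symmetric map $S^{-1/2}AS^{-1/2}$. Fix $\tau$ so small that $J(\bar x)H(0)$ has a nonreal eigenvalue.

Now let $\eta>0$ be arbitrary. Let $\lambda$ be a nonreal eigenvalue of $\eta J(\bar x)H(0)$, and take $N$ from Lemma B.2. Below we write $s^t=\bar s+\Lambda^{\mathsf T}y^t$ with $y^t\in\mathbb V$, modulo vectors orthogonal to $\mathbb T$.

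**A window of $N$ days.** Give weight $\eta$ to the last $N$ days and zero to earlier days. Choose $\pi^0,\dots,\pi^{N-1}$ to produce arbitrary $y^0,\dots,y^{N-1}$, and set $\pi^t=\bar s-N\eta\,c(\bar p)$ for $t\ge N$. Then

$$y^t=\eta\sum_{j=1}^NY(y^{t-j})\qquad(t\ge N).\tag{B.1}$$

This recursion defines a $C^1$ map of $\mathbb V^N$ that fixes the origin. Its Jacobian is invertible everywhere because $\nabla Y$ is. The eigenvalues at the origin include the roots of $\zeta^N+\lambda(\zeta^{N-1}+\dots+1)$. Multiplying by $\zeta-1$ gives the polynomial of Lemma B.2, so some eigenvalue has modulus greater than one.

**Divergent total weight.** If $\bar p$ is a WE, then $\Pi u(\bar x)=0$. Give weight $\eta$ to the last $N$ days and weight $\gamma\in(0,\eta)$ to all earlier days. Choose $\pi^0,\dots,\pi^N$ to produce arbitrary $y^0,\dots,y^N$, and keep $\pi^t=\pi^N$ afterwards. Then

$$y^{t+1}=y^t+\eta Y(y^t)-(\eta-\gamma)Y(y^{t-N})\qquad(t\ge N).\tag{B.2}$$

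This is a $C^1$ map of $\mathbb V^{N+1}$ that fixes the origin and has an invertible Jacobian everywhere. Its eigenvalues at the origin include the roots of $\zeta^N(\zeta-1+\lambda)-(1-\gamma/\eta)\lambda$. For small $\gamma$, one of them has modulus greater than one, by Lemma B.2 and the continuity of roots.

**Nonconvergence.** In either case, Lemma B.1 shows that $y^t\not\to0$ for almost all initial values. It remains to check that convergence of $p^t$ would force $y^t\to0$.

Suppose $X(y^t)\to x^\infty$, and put $\bar Y=\Pi[u(x^\infty)-u(\bar x)]$. Under (B.1), $y^t\to N\eta\bar Y$. Under (B.2), $y^t/t\to\gamma\bar Y$. Since $y^t\cdot(X(y^t)-\bar x)\le0$, both cases give $\bar Y\cdot(x^\infty-\bar x)\le0$. Strict monotonicity yields $x^\infty=\bar x$. As $X$ is an injective local diffeomorphism, $y^t\to0$. This proves the theorem.

In Example 6.2, take $\bar p$ uniform and let $h$ be the logit function with parameter $r$. Then $H(0)=(r/3)I$ on $\mathbb V$, and $J$ has the nonreal eigenvalues $1+\epsilon(-1\pm\sqrt{-3})/2$. The argument for (B.2) applies without change. ∎

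### B.2 Proof of Proposition 6.3

**(a)** Take unit demand, $u_a=Lx_a$, and logit choice with parameter $r$, so that $\sigma=2/r$. Let travelers remember only yesterday, with weight $\eta$. Let the prior vanish after day $0$. Then $\xi^t=p_1^t-p_2^t$ satisfies $\xi^{t+1}=-\tanh(\eta L\xi^t/\sigma)$. If $\eta L>\sigma$ and $\xi^0\ne0$, the signs alternate and $|\xi^t|$ tends to the positive fixed point of $\xi\mapsto\tanh(\eta L\xi/\sigma)$.

For the remaining parts, take unit demand, $u_1=x_1$, $u_2=x_2+\frac12$ and $r=1$. The WE flow is $(\frac34,\frac14)$. Fix any $\eta\in(0,1)$.

**(b)** With a zero prior, $c^0=(\frac12,1)$. Put the entire weight $R^t=\eta t$ on day $0$. Then $p^t\to(1,0)$.

**(c)** Use a zero prior and give each new day weight $\eta$. During stage $n$, forget nothing. By Theorem 5.2, the cost difference would tend to zero if the stage lasted forever. We can therefore continue the stage for at least $n$ days, until the absolute cost differences of its last $n$ days sum to less than $1/n$. Then erase all days before these $n$ and begin stage $n+1$.

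From that time on $R^t\ge n\eta$, so $R^t\to\infty$. The strategies just before the erasures tend to $(\frac34,\frac14)$. Those just after tend to $(\frac12,\frac12)$.

**(d)** Split the demand equally between two classes. Let $\xi_j$ be the probability that class $j$ uses link $1$, and let $y_j=\log(\xi_j/(1-\xi_j))$. The cost difference is $e=u_1-u_2=\xi_1+\xi_2-\frac32$. Giving weight $b$ to day $i$ changes $y_j$ by $-be^i$.

Start at $\xi_1=\xi_2=\frac34$. Fix numbers $\alpha_n$ that decrease strictly from $\alpha_1=\frac15$ to the limit $\frac1{10}$, and put $W_n=20/(\alpha_n-\alpha_{n+1})$. In round $n$ one class *steers* and the other *records*. They exchange roles after each round. Round $n$ has five phases.

1. The steering class moves $e$ monotonically from $0$ to $-\alpha_n$.
2. The recording class gives total weight $W_n$ to new days, while the steering class holds $e$ at $-\alpha_n$.
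3. The steering class moves $e$ monotonically to $\alpha_n$.
4. The recording class gives total weight $W_n$ to new days, while the steering class holds $e$ at $\alpha_n$.
5. The steering class moves $e$ monotonically back to $0$.

The recording class makes no other change. Its log-odds rise by $W_n\alpha_n$ and then fall by the same amount. Thus its probability stays in $[\frac34,1)$, and both classes end the round at $\frac34$. The probability of the steering class stays in $[0.3,0.95]$ and is monotone in each phase. Its log-odds therefore have total variation at most $5\log(133/3)<20$, whatever the value of $W_n$.

It remains to show that the steering is feasible. In round $1$ it is done by the prior, and both priors are constant afterwards. In round $n+1$, the steering class holds weight $W_n$ on days with $e=\alpha_n$, and the same weight on days with $e=-\alpha_n$. Transferring weight $b$ from these days to the current day changes its log-odds by $b(\pm\alpha_n-e^t)$. Since $|e^t|\le\alpha_{n+1}$, a change $\Delta$ of either sign needs weight at most $|\Delta|/(\alpha_n-\alpha_{n+1})$. The stock $W_n$ therefore lasts through the round.

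Spreading each phase over enough days keeps all daily weights below $\eta$. Each class obeys (M1) and (M2), and both total weights diverge. Yet $e^t$ exceeds $\frac1{10}$ infinitely often and falls below $-\frac1{10}$ infinitely often. ∎
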